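# Compression Unmixes Atoms in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative compressed-Thresholding and K-Means (IcTKM) was designed as a cheaper substitute for Iterative Thresholding and K-residual-Means (ITKrM). We show that compression also changes what is learned. Consider an incoherent dictionary of $K$ atoms, a growing sparsity level $S=K^{o(1)}$ and a signal-to-noise ratio $1/\nu$. A dictionary whose atoms are normalised sums of $\ell$ generating atoms traps ITKrM, and it traps IcTKM down to the embedding dimension $m=2\ell(1+\nu)S\log K$. This threshold is sharp. In a window below it, one iteration replaces each atom by its nearest generating atom, for any fixed lead over the second nearest. For very sparse signals the random embedding also breaks exact ties. One iteration started from training signals then turns almost every atom into a generating atom.

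## 1 Introduction

A class of signals is sparse in a dictionary $\Phi=(\phi_1,\dots,\phi_K)$ if each signal is close to a combination of $S$ of the unit vectors $\phi_j\in\mathbb R^d$, called atoms. Dictionary learning seeks $\Phi$ given only the signals. The ITKrM algorithm [2] does so by alternating between thresholding and averaging residuals. Schnass and Teixeira [1] accelerated it by thresholding after a random embedding into $\mathbb R^m$. They proved that the resulting algorithm, IcTKM, converges locally with $m=O(S\log^4S\log^3K)$, because compressed thresholding still finds the correct supports.

Their simulations contain an effect which such an argument cannot explain: IcTKM often recovered *more* atoms than ITKrM. The rates were up to 99.8% against 99% in one experiment, and at least 96.5% against 94.7% in another. Pali and Schnass [3] observed that ITKrM misses atoms in pairs. One learned atom is the 1:1 mixture of the pair, and another is a duplicate. Related configurations occur in $k$-means [9] and in sparse autoencoders [10]. We therefore ask: *can compression remove mixed atoms, and at which embedding dimension?*

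The existing analyses exclude mixed atoms. Away from the generating dictionary, the contraction theorem for ITKrM [3] and the convergence theorems for MOD and ODL [4] need each learned atom to prefer one generating atom by a factor of order $\log K$. Clustering gives global guarantees [6], but for a different algorithm. The closest mechanism to ours is that of Christie et al. [5], who show that averaging the signals most correlated with a vector amplifies the lead of one atom. They analyse a single-atom procedure with an orthonormal dictionary and the full set of binary sparse codes. The idea that noise destroys mixtures before it destroys pure states comes from the theory of Hopfield networks [7]. The tail exponents that we use are familiar from marginal regression [8].

**Main Contribution.** We determine the embedding dimension, including its constant, at which mixed atoms lose stability. From the same starting point, ITKrM can fail to recover a single atom in any polynomial number of iterations, while one iteration of IcTKM returns only generating atoms. For suitable $m$, the dominance factor $\log K$ is replaced by any fixed lead, and for $S\le\log^{1-\eta}K$ no lead is needed. These results hold where compressed thresholding almost never selects the right atom.

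**Outline.** Section 2 introduces the model, and Section 3 presents the results. Section 4 compares them with the simulations in [1], and Section 5 concludes. The general statements and all proofs are in the appendices.

## 2 Notation and Signal Model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mu(\cdot)$ for the coherence, and $\Lambda=\log K$. All statements concern sequences of problems with $K\to\infty$. The parameters $B,\nu,\eta,\beta,\gamma$ are fixed and positive, with $\eta<1/4$. Constants $c,C>0$ depend only on fixed parameters.

We write $f\lesssim g$ if $f\le K^{o(1)}g$. An event is *negligible* if its probability decays faster than every power of $K$. Its complement holds *with overwhelming probability* (w.o.p.).

The generating dictionary and the sparsity level satisfy
$$d\le K,\qquad \|\Phi\|^2\le B,\qquad \mu(\Phi)\le B/\sqrt K,\qquad S\to\infty,\qquad S=K^{o(1)}.$$
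In particular $d\ge K/B$. The signals are those of the featured theorem in [1],
$$y=\frac{z}{\sqrt{1+\|r\|^2}},\qquad z=\Phi x+r,\qquad x=\frac1{\sqrt S}\sum_{j\in\mathcal J}\sigma_je_j .$$
Here $\mathcal J$ is a uniform $S$-subset, the $\sigma_j$ are uniform signs, and $r\sim N(0,\frac\nu d\mathrm{Id})$, all independent. The current dictionary $\Psi$ has $L=K^{1+o(1)}$ unit-norm atoms $\psi_l$. We do not require $L=K$.

## 3 Unmixing Atoms via IcTKM

### 3.1 The Algorithm

Each iteration uses a new embedding $\Gamma\in\mathbb R^{m\times d}$ and $N$ new signals. For a signal $y$, let $\mathcal I$ index the $S$ largest values of $|\langle\Gamma\psi_l,\Gamma y\rangle|$, with ties going to the smaller index. Let $P_{\mathcal I}$ and $P_k$ be the orthogonal projections onto the spans of $\Psi_{\mathcal I}$ and $\psi_k$. Put
$$U_k=\mathbf 1(k\in\mathcal I)\,s_k\,(\mathrm{Id}-P_{\mathcal I}+P_k)\,y,\qquad s_k=\operatorname{sign}\langle\psi_k,y\rangle .$$
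Let $\bar\psi_k$ be the batch average of $U_k$. The new atom is $\psi_k^+=\bar\psi_k/\|\bar\psi_k\|$. Taking $\Gamma=\mathrm{Id}$ gives ITKrM.

Unless stated otherwise, $\Gamma$ has independent $N(0,1/m)$ entries. Since $d\le K$, compressed thresholding then costs $O(mK)$ per signal, as in [1]. We measure $m$ by
$$R=\frac{m}{2(1+\nu)S\log K},$$
and always assume $c\le R\lesssim1$. We also set $a_*=1-1/\sqrt2\approx0.293$.

### 3.2 Convergence Analysis

Our first result shows that a strongly compressed iteration rounds atoms to generating atoms.

**Theorem 3.1 (Rounding).** *Let $R<1$ be fixed, $N\ge K^2$, $\|\Psi\|\lesssim1$ and $\mu(\Psi)\le1/(2S)$. Suppose that $\sqrt R\max_j|\langle\psi_k,\phi_j\rangle|\ge a_*+\eta$.*

*(a) If $|\langle\psi_k,\phi_j\rangle|\ge|\langle\psi_k,\phi_i\rangle|+\eta$ for all $i\ne j$, then w.o.p. $\psi_k^+$ is within $K^{-c}$ of $\pm\phi_j$.*

*(b) If $S\le\log^{1-\eta}K$, then no gap is needed. With probability $1-o(1)$, the atom $\psi_k^+$ is within $o(1)$ of a generating atom, up to sign.*

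To locate the threshold, fix $\ell\ge2$ and a unit vector $w\in\mathbb R^\ell$ with positive entries. Let $\ell$ divide $K$. Let $\Psi_w$ consist of the $K/\ell$ normalised mixtures $\sum_{i\le\ell}w_i\phi_{(k-1)\ell+i}$. For equal weights we write $\Psi_{\rm mix}$.

**Theorem 3.2 (Sharp Threshold).** *Let $R$ be fixed, let $N\ge K^2$, and start from $\Psi_w$.*

*(a) Run ITKrM, or IcTKM with $R\min_iw_i^2>1$, for polynomially many iterations. W.o.p. every iterate after the start is atomwise within $K^{-c}$ of $\Psi_{\rm mix}$. Thus no generating atom is recovered.*

*(b) Run one iteration of IcTKM with $a_*^2<R\max_iw_i^2<1$. If the largest weight is unique, then w.o.p. the output is atomwise within $K^{-c}$ of $K/\ell$ distinct generating atoms.*

*(c) In (b), replace uniqueness by $S\le\log^{1-\eta}K$. Then with probability $1-o(1)$ all but $o(K)$ output atoms are within $o(1)$ of distinct generating atoms.*

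For $R>\ell$, therefore, all nearby weights are attracted to $\Psi_{\rm mix}$. For $a_*^2\ell<R<\ell$, arbitrarily small fixed imbalances destroy it. In the window $2a_*^2<R<2$, a 1:1 mixture is unstable while the generating atoms are reproduced.

Theorems 3.1(a) and 3.2(a,b) also hold for the fast cosine embedding of [1], provided that $\Phi$ is tight and $S\ge\log^{10}K$ (Lemma B.5).

**Remark 3.1 (Duplicates).** The general Theorem A.1 allows duplicates elsewhere in $\Psi$. It applies to the configuration $(\phi_1,\phi_1,\psi_3,\phi_4,\dots,\phi_K)$ with $\psi_3\propto\phi_2+\phi_3$ found in [3]. For $2a_*^2<R<2$ and $S\le\log^{1-\eta}K$, one iteration keeps $\phi_4,\dots,\phi_K$ and turns $\psi_3$ into one of the missing atoms. The other is then $\sqrt2\psi_3-\psi_3^+$, up to $o(1)$.

A training signal is itself a mixture of $S$ tied atoms. This gives a guarantee which assumes no prior estimate of $\Phi$.

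**Corollary 3.3 (Starting from the Data).** *Let $S\le\log^{1-\eta}K$, $m=\lceil(1+\nu)^2S^2\log K\rceil$ and $N\ge K^{1.2}$. Start from $K$ normalised training signals, independent of the batch. With probability $1-o(1)$, after one iteration all but $o(K)$ atoms are within $o(1)$ of generating atoms, up to sign, and at least $K/(2\log K)$ different generating atoms occur. If $\Phi$ is an orthonormal basis, then with probability $1-o(1)$ every generating atom occurs in one of $\lceil6\log^2K\rceil$ independent runs.*

*Proof Sketch.* Put $a_{kj}=\sqrt R\,|\langle\psi_k,\phi_j\rangle|$. After rescaling, an atom $\phi_j$ in the signal contributes $a_{kj}$ to the score of $\psi_k$. The embedding adds an error of variance $1/(2\log K)$, so the best unrelated atoms score about $1$. Hence $\psi_k$ is selected with probability
$$q_j=K^{-(1-a_{kj})_+^2+o(1)}.$$
The update is proportional to $\sum_j\pm q_j\phi_j$, up to a bias of size $K^{-1/2+o(1)}$ from false selections. All components with $a_{kj}>1$ receive the same weight, which preserves mixtures. Below $1$, the largest component wins by a power of $K$, and it exceeds the bias when $a_{kj}>a_*$. For ties, we find one Gaussian coordinate of $\Gamma$ along which $q_j$ grows rapidly relative to its competitors. The complete proofs are in the appendices.

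## 4 Comparison with the Numerical Simulations

We have not run new simulations. The following recovery rates for the cosine embedding come from [1], where $d=1024$, $K=1536$ and $\nu=1/4$.

| $S$ | compression | $R$ | IcTKM | ITKrM |
|---|---|---|---|---|
| 16 | 3.3:1 | 1.0 | 99.6% | 99.0% |
| 16 | 2.5:1 | 1.4 | 99.7% | 99.0% |
| 4 | 5:1 | 2.8 | at least 96.5% | 94.7% |
| 4 | 2.5:1 | 5.6 | 93.2% | 94.7% |

Compression helped for $R$ below or near the threshold $2$, and did not help far above it. The agreement is only qualitative, since these experiments use small $S$ and decaying coefficients.

## 5 Conclusions

The embedding dimension of IcTKM controls how many generating atoms a learned atom can stably combine. Equal mixtures of $\ell$ atoms survive above $m=2\ell(1+\nu)S\log K$ and become unstable below it. A compressed iteration can therefore be useful even when speed is not a concern.

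Our results are asymptotic and assume coefficients of equal magnitude. We prove that exact ties are broken only for $S\le\log^{1-\eta}K$, and we do not prove that the lower limit $a_*$ is necessary. The rounding theorem concerns a single iteration and does not prevent duplicates. The stability theorem excludes duplicates, so it covers the configuration of [3] only after the duplicate is deleted.

## Appendix A: Exact Statements and Proofs

Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to one signal, with $\Psi$ and $\Gamma$ fixed. For $|F|\le3$, the law $\mathbb P_F$ conditions on $F\subseteq\mathcal J$ and on the signs on $F$. The law $\mathbb P_j$ conditions on $j\in\mathcal J$ and $\sigma_j=1$.

Negligible events remain negligible under these conditionings and under polynomially large unions. By Markov's inequality, an event that is negligible jointly in $\Gamma$ and the signal is negligible under $\mathbb P$, w.o.p. over $\Gamma$. Our integrands have polynomially bounded second moments, so we omit such events. A bound that holds w.o.p. for each fixed $\varepsilon>0$ also holds for some $\varepsilon=o(1)$.

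For each fixed unit vector $v$, w.o.p.
$$\big|\|r\|^2-\nu\big|\lesssim K^{-1/2},\qquad|\langle v,r\rangle|\lesssim K^{-1/2},\qquad|\langle v,\Phi x\rangle|\le2S^{-1/3}.\tag{1}$$
For the last bound, at most $BS^2$ indices have $|\langle v,\phi_j\rangle|>1/S$. The probability that $\mathcal J$ contains more than $S^{1/6}$ of them is at most $(BS^3/K)^{S^{1/6}}$. Incoherence gives $\|\Phi x\|=1+o(1)$. Thus w.o.p. $\|z\|^2=1+\nu+o(1)$, and independent signals have inner product $o(1)$.

We use the vector Bernstein inequality [11]. If $\|U\|\le b$ and $\mathbb E\|U\|^2\le V$, the average of $N$ independent copies deviates from $\mathbb EU$ by more than $t$ with probability at most $2\exp(-Nt^2/(2V+4bt/3))$. Since $\|U_k\|\le\|y\|\le\sqrt{B+1}$, w.o.p.
$$\|\bar\psi_k-\mathbb EU_k\|\lesssim(NK)^{-1/2}\qquad\text{if }\mathbb P(k\in\mathcal I)\lesssim1/K\text{ and }N\ge K.\tag{2}$$

Define the scores and their errors by
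$$\zeta_l=\sqrt{RS}\,\langle\Gamma\psi_l,\Gamma z\rangle,\qquad\xi(\psi,v)=\sqrt{RS}\,\langle(\Gamma^*\Gamma-\mathrm{Id})\psi,v\rangle,\qquad\xi_l=\xi(\psi_l,z).$$
Put $a_{lj}=\sqrt R\,|\langle\psi_l,\phi_j\rangle|$, $\theta_{lj}=(1-a_{lj})_+^2$ and $\mathcal N_l=\{j:|\langle\psi_l,\phi_j\rangle|>1/m\}$. Then $|\mathcal N_l|\le Bm^2\lesssim1$. Since $\sqrt R\,S/m=o(1)$, (1) gives
$$\zeta_l=\sqrt R\sum_{j\in\mathcal J\cap\mathcal N_l}\sigma_j\langle\psi_l,\phi_j\rangle+\xi_l+o(1).\tag{3}$$

Call $\Psi$ *$\gamma$-admissible*, with exceptional set $\mathcal E$ of size at most $\sqrt K$, if the following hold.

- **(A1)** The atoms are within $K^{-\gamma}$ of the columns of a matrix $\Psi^0$ with $\|\Psi^0\|\lesssim1$.
- **(A2)** Distinct atoms have inner product $o(1)$, uniformly, unless both lie in $\mathcal E$. Any $S$ atoms outside $\mathcal E$ form a matrix with smallest singular value $\gtrsim1$.
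- **(A3)** For each $j$, at most one $l\notin\mathcal E$ has $a_{lj}>1$.

By (A1), each $j$ belongs to $\lesssim1$ of the sets $\mathcal N_l$. If $R\le2-\eta$, then (A3) follows from (A2).

**Theorem A.1.** *Let $\Psi$ be $\gamma$-admissible and $k\notin\mathcal E$. Choose the signs of the generating atoms so that $\langle\psi_k,\phi_j\rangle\ge0$ for all $j$. Put*
$$a=\min\{1,\max_ja_{kj}\},\qquad\theta=(1-a)^2,\qquad\mathcal T=\{j:a_{kj}>a-\eta\}.$$
*Assume that $a\ge a_*+2\eta$, $\gamma\ge\theta+\eta^2$ and $N\ge K^{1+2\theta+\eta}$. Assume also that $a_{lj}\le1-\eta$ for all $l\ne k$ and $j\in\mathcal T$.*

*(a) If $\mathcal T=\{j\}$, then w.o.p. $\|\psi_k^+-\phi_j\|\le K^{-c}$.*

*(b) If $a\le1-\eta$, $S\le\Lambda^{1-\eta}$ and $R\le\Lambda$, then with probability $1-o(1)$ some $j\in\mathcal T$ satisfies $\|\psi_k^+-\phi_j\|\le C\exp(-\Lambda^{\eta/4})$.*

*Proof.* Write $q_j=\mathbb P_j(k\in\mathcal I)$, $p_l=\mathbb P(k,l\in\mathcal I)$ and $\delta=K^{-1-\theta-\eta^2}$. The bound on $a$ gives $\delta\ge K^{-3/2}$.

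For $j\notin\mathcal T$ we have $\theta_{kj}\ge\theta+\eta^2$. For $j\in\mathcal T$ and $l\ne k$ we have $\theta_{kj}+\theta_{lj}\ge\theta+\eta^2$. Only $\lesssim1$ sets $\mathcal N_l$ meet $\mathcal N_k$. Lemma B.3(i,ii) therefore gives
$$\Big(\sum_{l\ne k}p_l^2\Big)^{1/2}+\sum_{l\in\mathcal E}p_l\lesssim\delta,\qquad\sum_{l\ne k}p_l\le S\,\mathbb P(k\in\mathcal I)\lesssim\frac1K.\tag{4}$$

Let $f=\mathbf 1(k\in\mathcal I)s_k$. By (1), replacing $y$ by $z/\sqrt{1+\nu}$ changes $\mathbb EU_k$ by $\lesssim K^{-3/2}$. It remains to estimate
$$\Phi\,\mathbb E[fx]+\mathbb E[fr]-\mathbb E[f(P_{\mathcal I}-P_k)z].\tag{5}$$
Testing against a unit vector and using (1) shows that $\|\mathbb E[fr]\|\lesssim K^{-3/2}$.

For the last term, suppose that $k\in\mathcal I$ and $\mathcal I\cap\mathcal E=\emptyset$. By (A2), $P_{\mathcal I}z=\sum_{l\in\mathcal I}\hat x_l\psi_l$ with $|\hat x_l|\lesssim1$, and
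$$(P_{\mathcal I}-P_k)z=(\mathrm{Id}-P_k)\sum_{l\in\mathcal I\setminus\{k\}}\hat x_l\psi_l .$$
After taking expectations, the coefficient of $\psi_l$ has size $\lesssim p_l$. By (A1) and (4), the last term in (5) has norm
$$\lesssim\|\Psi^0\|\Big(\sum_{l\ne k}p_l^2\Big)^{1/2}+K^{-\gamma}\sum_{l\ne k}p_l+\sum_{l\in\mathcal E}p_l\lesssim\delta .$$

By the symmetry $z\mapsto-z$, coordinate $j$ of $\mathbb E[fx]$ equals $\frac{\sqrt S}K\mathbb E_jf$, and $|\mathbb E_jf|\le q_j$. Lemma B.3(i) gives $q_j\lesssim1/K$ outside $\mathcal N_k$ and $q_j\lesssim K\delta$ on $\mathcal N_k\setminus\mathcal T$. For $j\in\mathcal T$, we have $s_k=1$ under $\mathbb P_j$ unless $\mathcal J$ meets $\mathcal N_k$ again. This has probability $\lesssim1/K$. Together with (2), we obtain w.o.p.
$$\bar\psi_k=\frac{\sqrt S}{K\sqrt{1+\nu}}\Big(\sum_{j\in\mathcal T}q_j\phi_j+e\Big),\qquad\|e\|\lesssim K^{-\theta-\eta^2}.$$
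Lemma B.3(iii) gives $\max_{j\in\mathcal T}q_j\gtrsim K^{-\theta}$. This proves (a), and (b) follows from Lemma B.4. ∎

**Theorem A.2.** *Partition $\{1,\dots,K\}$ into blocks $\mathcal C_1,\dots,\mathcal C_L$. Take weights $w_j\ge\beta$ whose squares sum to $1$ on each block, and put*
$$\tau_l=\sum_{j\in\mathcal C_l}w_j\phi_j,\qquad\bar\tau_l=|\mathcal C_l|^{-1/2}\sum_{j\in\mathcal C_l}\phi_j .$$
*Let $N\ge K^{1+\eta}$, and use ITKrM or IcTKM with $\sqrt R\beta\ge1+3\eta$. For each sufficiently small fixed $c>0$, if $\max_l\|\psi_l-\tau_l\|\le K^{-c}$, then w.o.p. $\max_l\|\psi_l^+-\bar\tau_l\|\le K^{-c}$. The conclusion persists for any polynomial number of iterations.*

*Proof.* Put $\varepsilon=K^{-c}$ with $c\le1/4$. The blocks have bounded size, $\mu(\Psi)=O(\varepsilon)$, and $\langle\psi_l,\phi_j\rangle=w_j\mathbf 1(j\in\mathcal C_l)+O(\varepsilon)$.

Let $\mathcal I^o$ be the set of blocks that meet $\mathcal J$. A *collision* occurs if a block meets $\mathcal J$ twice. This has probability $\lesssim1/K$ under both $\mathbb P$ and $\mathbb P_j$. We first show that, for some $c_1>0$ independent of $c$,
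$$\mathbb P(k\in\mathcal I\cup\mathcal I^o,\ \mathcal I\ne\mathcal I^o)\lesssim K^{-1}(K^{-c_1}+\varepsilon^2).\tag{6}$$

*With compression.* By (3), $\mathcal I\ne\mathcal I^o$ requires one of three events: a collision, $|\xi_l|>\eta$ for some $l\in\mathcal I^o$, or $|\xi_l|>1+\eta$ for some $l$. By Lemma B.1 their probabilities, under $\mathbb P$ or $\mathbb P_j$, are $\lesssim K^{-1}$, $K^{-\eta^2}$ and $K^{1-(1+\eta)^2}$. For the second bound we sum over $i$, conditioning on $i\in\mathcal J$.

The requirement $k\in\mathcal I^o$ contributes a further factor $\lesssim1/K$. If instead $k\in\mathcal I\setminus\mathcal I^o$, then Lemma B.2 forces $|\xi_k|\ge1-o(1)$. By Lemma B.1(a,c), applied after conditioning on the colliding pair or on $i$, this also multiplies each of the three bounds by $\lesssim1/K$.

*Without compression.* Now $\mathcal I\ne\mathcal I^o$ requires a collision, so the case $k\in\mathcal I^o$ has probability $\lesssim K^{-2}$. If $k\in\mathcal I\setminus\mathcal I^o$, Lemma B.2 gives $|\langle\psi_k,z\rangle|\ge t:=\sqrt{\nu\Lambda/d}$.

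Given any $\mathcal J$ disjoint from $\mathcal C_k$, the variable $\langle\tau_k,z\rangle$ is subgaussian with variance proxy $O(1/K)$. It exceeds $t/2$ in magnitude with probability at most $2K^{-c_1}$. For $v=\psi_k-\tau_k$, averaging over signs and noise gives
$$\mathbb E[\langle v,z\rangle^2;\text{collision}]=\frac1S\sum_j\langle v,\phi_j\rangle^2\,\mathbb P(j\in\mathcal J,\text{collision})+\frac\nu d\|v\|^2\,\mathbb P(\text{collision})\lesssim\frac{\varepsilon^2}{K^2}.$$
Markov's inequality at level $t/2$ completes the proof of (6).

Outside the event in (6), $U_k$ equals
$$U_k^o=\mathbf 1(\text{no collision})\sum_{j\in\mathcal J\cap\mathcal C_k}\sigma_j(\mathrm{Id}-P_{\mathcal I^o}+P_k)y .$$
With $C_r=\mathbb E(1+\|r\|^2)^{-1/2}$, we have $\mathbb E[\sigma_jy\mid\mathcal J]=C_r\phi_j/\sqrt S$ for $j\in\mathcal J$. Hence
$$\mathbb EU_k^o=\frac{C_r\sqrt S}K\sum_{j\in\mathcal C_k}\mathbb E_j\big[\phi_j-P_{\mathcal I^o}(\mathrm{Id}-P_k)\phi_j;\ \text{no collision}\big].$$

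The vector $(\mathrm{Id}-P_k)\phi_j$ has inner product $O(\varepsilon)$ with every atom of $\Psi$, and $S\mu(\Psi)=o(1)$. Its projection is therefore $\sum_{l\in\mathcal I^o}b_l\psi_l$ with $|b_l|\lesssim\varepsilon$. This projection is orthogonal to $\psi_k$, so $|b_k|\lesssim\varepsilon^2$. It thus differs from $\sum_{l\ne k}b_l\tau_l$ by $\lesssim\varepsilon^2$. The expectation of the latter sum has norm $\lesssim\varepsilon K^{-1/2}$, because $\mathbb P_j(l\in\mathcal I^o)\lesssim1/K$ and $\|(\tau_1,\dots,\tau_L)\|^2\le B$.

Combining this with (2) and (6), w.o.p.
$$\bar\psi_k=\frac{C_r\sqrt S}K\Big(\sum_{j\in\mathcal C_k}\phi_j+e\Big),\qquad\|e\|\lesssim\varepsilon^2+K^{-c_1}+K^{-\eta/2}.$$
For $c<\min\{c_1,\eta/2\}$ the error is $o(\varepsilon)$, also after normalisation. Equal weights are again at least $\beta$, so the argument can be iterated. ∎

*Proof of Theorems 3.1 and 3.2.* The starting dictionaries are $1$-admissible with $\mathcal E=\emptyset$ and $\Psi^0=\Psi$. After decreasing $\eta$, Theorem A.1 gives Theorem 3.1 and Theorem 3.2(b,c). For 3.2(b) we take a union bound over the atoms, and for 3.2(c) we apply Markov's inequality to the number of failures. Theorem 3.2(a) is Theorem A.2 with $\beta=\min_iw_i$. ∎

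**Remark A.1.** The trapped iterates in Theorem 3.2(a) are $c$-admissible. If $S\le\Lambda^{1-\eta}$ and $R$ is slightly below $\ell$, Theorem A.1(b) therefore unmixes the actual output of ITKrM as well.

*Proof of Corollary 3.3.* Let $\psi_l=z_l/\|z_l\|$, with coefficients $x_l$ and support $\mathcal J_l$. W.o.p. each index lies in at most $\Lambda$ supports, since $(eS/\Lambda)^\Lambda$ decays faster than every power of $K$. Bounding its row and column sums gives $\|(x_1,\dots,x_K)\|^2\le\Lambda$. The noise matrix has norm $O(1)$, so $\|\Psi\|\lesssim1$.

By (1), $\mu(\Psi)=o(1)$ and
$$\langle z_k,z_l\rangle=\langle x_k,x_l\rangle+\nu\mathbf 1(k=l)+O(K^{-1/3}).$$
The term involving $\nu$ gives the singular value bound in (A2). Further, $R=(1+\nu+o(1))S/2$ and $a_{lj}=2^{-1/2}\mathbf 1(j\in\mathcal J_l)+o(1)$. Thus $2\theta<0.18$, and Theorem A.1(b) applies to each atom with $\mathcal T=\mathcal J_k$.

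Markov's inequality gives the first claim. Each generating atom is obtained in this way from at most $\Lambda$ starting atoms, which gives the second. For an orthonormal basis, symmetry shows that a run finds any given atom with probability at least $1/(3\Lambda)$. All runs miss it with probability at most $K^{-2}$. ∎

## Appendix B: Technicalities

**Lemma B.1 (Tails).** *Fix a unit vector $\psi$ and $u_0<1/\sqrt2$. W.o.p. over $\Gamma$, the following hold for all $|F|\le3$.*

*(a) For $0\le u\le3$, $\ \mathbb P_F(|\xi(\psi,z)|\ge u)\lesssim K^{-u^2}$ and $\mathbb P_F(|\xi(\psi,\Phi x)|\ge u)\lesssim K^{-(1+\nu)u^2}$.*

*(b) For $0\le u\le u_0$, $\ \mathbb P_F(\xi(\psi,z)\ge u)\gtrsim K^{-u^2}$.*

*(c) If $\langle\psi_k,\psi_l\rangle=o(1)$ and $0\le u,v\le2$, then $\mathbb P_F(|\xi_k|\ge u,|\xi_l|\ge v)\lesssim K^{-u^2-v^2}$.*

*Proof.* By monotonicity it suffices to treat fixed positive levels. With $\chi=\|\Gamma\psi\|$ and an independent standard Gaussian $g\in\mathbb R^d$, we can write
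$$\Gamma^*\Gamma\psi=\chi^2\psi+\chi m^{-1/2}(g-\langle g,\psi\rangle\psi).\tag{7}$$
W.o.p. $|\chi^2-1|+m^{-1/2}|\langle g,\psi\rangle|\le S^{1/4}\sqrt{\Lambda/m}=o(1)$. By (1),
$$\xi(\psi,z)=\frac{\chi\langle g,z\rangle}{\sqrt{2(1+\nu)\Lambda}}+O(S^{-1/12}),$$
and likewise for $\Phi x$. Put $t=u\sqrt{2(1+\nu)\Lambda}$.

(a) For fixed $n$, independent signals from $\mathbb P_F$ satisfy $\|z_1+\dots+z_n\|^2=n(1+\nu)+o(1)$ w.o.p. Hence
$$\mathbb E_g\big[\mathbb P_F(\langle g,z\rangle\ge t)^n\big]\le\Pr(\langle g,z_1+\dots+z_n\rangle\ge nt)\lesssim K^{-nu^2}.$$
Apply Markov's inequality with $n$ arbitrarily large. The negative tail and $\Phi x$ are treated in the same way.

(b) Let $z^0=z-\Phi_Fx_F$. W.o.p. $\langle g,z-z^0\rangle=o(\sqrt\Lambda)$. Since $\mathbb E_F[z^0z^{0*}]\preceq(C/K)\mathrm{Id}$, the function
$$g\mapsto\mathbb E_F\min\{1,(\langle g,z^0\rangle-t)_+\}$$
is $O(K^{-1/2})$-Lipschitz. Its mean is $\gtrsim K^{-u^2}$, and $u^2<1/2$. By Gaussian concentration it is at least half its mean w.o.p. It is also a lower bound for $\mathbb P_F(\langle g,z^0\rangle\ge t)$.

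(c) Apply (a) to the normalisations of $u\psi_k\pm v\psi_l$. ∎

**Lemma B.2 (Score Needed for Selection).** *Suppose that $K^{1-o(1)}$ atoms have pairwise inner products $o(1)$. Then w.o.p. every $l\in\mathcal I$ has $|\zeta_l|\ge1-o(1)$. For ITKrM, w.o.p. every $l\in\mathcal I$ has $|\langle\psi_l,z\rangle|\ge\sqrt{\nu\Lambda/d}$.*

*Proof.* Consider $K^{1-o(1)}$ jointly Gaussian variables $X_l$ with arbitrary means, unit variances and correlations at most $\varrho$, where $0<\varrho=o(1)$. Anderson's inequality and then Slepian's inequality give
$$\Pr(\max_l|X_l|\le t)\le\Pr\big(\sqrt\varrho\,g_0+\sqrt{1-\varrho}\,\max_lg_l\le t\big)$$
for independent standard Gaussians $g_0,g_l$. For $t=(1-\varepsilon)\sqrt{2\Lambda}$, this event is negligible. Splitting the variables into $S$ groups shows that w.o.p. at least $S$ of them exceed $t$ in magnitude.

With compression, fix $z$, use (7) for $z/\|z\|$, and condition on $\chi$. By (1), the variables $\sqrt{2\Lambda}\,\zeta_l$ have the required form up to factors $1+o(1)$. Without compression, fix $x$ and use $\sqrt{d/\nu}\,\langle\psi_l,z\rangle$. ∎

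**Lemma B.3 (Selection Probabilities).** *Under the common assumptions of Theorem A.1, w.o.p. over $\Gamma$:*

*(i) $\mathbb P(k\in\mathcal I)\lesssim1/K$, and $q_j\lesssim K^{-\theta_{kj}}$ for all $j$;*

*(ii) $p_l\lesssim K^{-2}+\sum_{j\in\mathcal N_k\cap\mathcal N_l}K^{-1-\theta_{kj}-\theta_{lj}}$ for $l\ne k$;*

*(iii) $q_j\gtrsim K^{-\theta_{kj}}$ for $j\in\mathcal T$.*

*Proof.* We use (3) and Lemmas B.1 and B.2 throughout.

(i) The support meets $\mathcal N_k$ with probability $\lesssim1/K$. Otherwise selection requires $|\xi_k|\ge1-o(1)$. Under $\mathbb P_j$, the set $\mathcal J\setminus\{j\}$ meets $\mathcal N_k$ with probability $\lesssim1/K$. Otherwise selection requires $|\xi_k|\ge1-a_{kj}-o(1)$.

(ii) Consider $\mathcal J\cap(\mathcal N_k\cup\mathcal N_l)$. It has at least two elements with probability $\lesssim K^{-2}$. If it is empty, both errors must have size at least $1-o(1)$, which contributes $\lesssim K^{-2}$. The case where it equals $\{j\}$ contributes $\lesssim K^{-1-\theta_{kj}-\theta_{lj}}$. This is $\lesssim K^{-2}$ unless $j$ lies in both sets.

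(iii) Fix a small $\varepsilon>0$ and put $u=\sqrt{\theta_{kj}}+2\varepsilon\le1/\sqrt2-\eta/2$. The event $\{\xi_k\ge u\}$ has $\mathbb P_j$-probability $\gtrsim K^{-u^2}$. Remove its intersections with the following events. Each bound follows by summing over the indices involved and conditioning on those in $\mathcal J$.

1. $\mathcal J\setminus\{j\}$ meets some $\mathcal N_l$ with $l\in\mathcal E$ or $j\in\mathcal N_l$. This removes $\lesssim K^{-u^2-1/2}$.
2. $\mathcal J\setminus\{j\}$ meets some $\mathcal N_l$ twice. This removes $\lesssim K^{-u^2-1}$.
3. $|\xi_l|\ge1+\varepsilon$ for some $l\ne k$. This removes $\lesssim K^{1-u^2-(1+\varepsilon)^2}$.
4. $|\xi_l|\ge\varepsilon$ for some $l\ne k$ with $\mathcal J\cap\mathcal N_l\ne\emptyset$. This removes $\lesssim K^{-u^2-\varepsilon^2}$.

The remainder still has probability $\gtrsim K^{-u^2}$. On it, $\zeta_k\ge1+2\varepsilon-o(1)$. Every other atom has $|\zeta_l|\le1+\varepsilon+o(1)$, unless $a_{li}>1$ for some $i\in\mathcal J$. In that case $i\ne j$ by assumption, and $l\notin\mathcal E$ by item 1. By (A3) there are at most $S-1$ such atoms. Hence $k\in\mathcal I$. Finally, let $\varepsilon\to0$. ∎

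**Lemma B.4 (Breaking Ties).** *Under the assumptions of Theorem A.1(b), put $M=\Lambda^{\eta/4}$. With probability $1-o(1)$ over $\Gamma$, some $j\in\mathcal T$ satisfies $q_j\ge e^M\sum_{i\in\mathcal T\setminus\{j\}}q_i$.*

*Proof.* We have $|\mathcal T|\le BR/a_*^2=O(\Lambda)$ and may assume $|\mathcal T|\ge2$. Put $\alpha_j=\langle\psi_k,\phi_j\rangle$. Distinct $i,j\in\mathcal T$ satisfy $\alpha_i\ge a_*\alpha_j$ and $\alpha_i^2+\alpha_j^2\le1+o(1)$. Hence $1-\alpha_j^2\ge c$. The unit vector
$$v_j=(\phi_j-\alpha_j\psi_k)\big/\sqrt{1-\alpha_j^2}$$
is orthogonal to $\psi_k$. It satisfies $\langle v_j,\phi_j\rangle\ge c$, and $\langle v_j,\phi_i\rangle\le o(1)$ for $i\in\mathcal T\setminus\{j\}$. Define
$$f_j(\Gamma)=\log q_j-\log\sum_{i\in\mathcal T\setminus\{j\}}q_i .$$

*Step 1: good embeddings.* W.o.p. $\|\frac md\Gamma\Gamma^*-\mathrm{Id}\|=o(1)$, and $\Gamma$ preserves the norms and inner products of the atoms of $\Psi$ up to $o(1)$. Then the noise score $\kappa=\sqrt{RS}\langle\Gamma\psi_k,\Gamma r\rangle$ is Gaussian with variance
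$$\varsigma^2=\frac{\nu+o(1)}{2(1+\nu)\Lambda}.$$
For $i,j\in\mathcal T$, call a signal drawn from $\mathbb P_i$ *typical* if $k\in\mathcal I$ and:

1. $\sqrt S\langle v_j,\Phi x\rangle=\langle v_j,\phi_i\rangle+o(1)$ and $\sqrt S\langle v_j,r\rangle=o(1)$;
2. $1-o(1)\le\zeta_k\le3$;
3. $|\zeta_l|\le1-\eta/2$ whenever $l\ne k$ and $j\in\mathcal N_l$;
4. $c_0\le\kappa\le2$, for a small constant $c_0>0$.

We bound the probability that $k\in\mathcal I$ and one of these fails. At a cost $\lesssim1/K$, assume that $\mathcal J\setminus\{i\}$ avoids every $\mathcal N_l$ containing $j$, and every index $n$ with $|\langle v_j,\phi_n\rangle|>1/m$. Then item 1 holds. By Lemma B.2, failure of item 2 requires $|\xi_k|\ge1$, which costs $\lesssim1/K$. By Lemma B.1(c), failure of item 3 costs $\lesssim K^{-\theta_{ki}-\eta^2/4}$.

The event $\kappa>2$ costs at most $1/K$. If item 2 holds and $\kappa<c_0$, then $\xi(\psi_k,\Phi x)\ge1-a_{ki}-c_0-o(1)$. Since $1-a_{ki}\ge\eta$, the factor $1+\nu$ in Lemma B.1(a) bounds this probability by $K^{-\theta_{ki}-c}$ when $c_0$ is small.

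By Lemma B.3(iii), w.o.p. $q_i>0$ and typical signals have probability at least $q_i/2$, for all $i,j\in\mathcal T$. Fix the $o(1)$ sequences above. Call $\Gamma$ *good* if it has this property and the two properties at the start of this step.

*Step 2: comparing two embeddings.* Fix $j$, and write $v=v_j$, $b_i=\langle v,\phi_i\rangle$ and $\omega=\Gamma\psi_k/\|\Gamma\psi_k\|$. Suppose that $\Gamma$ and
$$\Gamma'=\Gamma+t\,\omega v^*/\sqrt m$$
are both good, where $0<|t|\le\sqrt\Lambda$. Note that $\Gamma'\psi_k=\Gamma\psi_k$. With $\Delta=t/\sqrt{2(1+\nu)S\Lambda}=o(1)$, the scores change by
$$\zeta_l'-\zeta_l=\Delta\left[\sqrt S\langle v,z\rangle\langle\omega,\Gamma'\psi_l\rangle+\frac{\langle v,\psi_l\rangle\,\zeta_k}{\sqrt R\,\|\Gamma\psi_k\|}\right].$$
For a signal from $\mathbb P_i$ that is typical for $\Gamma$, this is $\Delta(b_i+o(1))$ when $l=k$. For $l\ne k$ it is $o(|\Delta|)$ if $j\notin\mathcal N_l$, and $O(|\Delta|)$ otherwise. These bounds are uniform in $t$. Also $\kappa'=\kappa+o(1)$.

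Let $r_0$ be the multiple of $\Gamma'^*\Gamma'\psi_k$ whose $k$th score under $\Gamma'$ is $1$. Its other scores are $o(1)$ because $\Gamma'$ is good. For a small fixed $\varepsilon>0$, shift the noise to $r-\lambda r_0$, where $\lambda=\Delta b_i-\varepsilon|\Delta|$.

Together, the two changes raise $\zeta_k$ by $(\varepsilon+o(1))|\Delta|$. Every other score either changes by $o(|\Delta|)$ or stays below $1-\eta/3$ in magnitude. Thus $k$ remains selected. The shift multiplies the Gaussian density by $\exp(\lambda(2\kappa'-\lambda)/(2\varsigma'^2))$. By item 4,
$$q_i(\Gamma')\ge\tfrac12\,q_i(\Gamma)\exp\big(\Lambda\min\{c_1\lambda,C_1\lambda\}\big),\tag{8}$$
where $0<c_1<C_1$ do not depend on $\varepsilon$.

Take $t>0$. Apply (8) with $i=j$, where $\lambda=(b_j-\varepsilon)\Delta$. For $i\ne j$, apply it with the two embeddings exchanged, where $\lambda\ge-2\varepsilon\Delta$. For small $\varepsilon$ we obtain
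$$f_j(\Gamma')-f_j(\Gamma)\ge ct\sqrt{\Lambda/S}-\log4.\tag{9}$$

*Step 3: anti-concentration.* Since $v\perp\psi_k$, the variable $h=\sqrt m\langle\omega,\Gamma v\rangle$ is standard Gaussian and independent of $\Gamma-h\omega v^*/\sqrt m$. Condition on this matrix. Put $H=2\sqrt{\log\Lambda}$ and $D=CM\sqrt{S/\Lambda}$ with $C$ large. Then $DH=o(1)$.

Suppose that some $h_0\in[-H,H]$ gives a good embedding with $|f_j|\le M$. By (9), all such values lie in $[h_0-D,h_0+D]$. Moreover, every good value in $(h_0+D,h_0+1/H]$ has $f_j>M$. The Gaussian measure of the first interval is $O(DH)$ times that of the second. Integrating, and accounting for bad embeddings and for $|h|>H$, gives
$$\Pr\nolimits_\Gamma(|f_j|\le M)\le O(DH)\Pr\nolimits_\Gamma(f_j>M)+O(\Lambda^{-2}).$$

The events $\{f_j>M\}$ are disjoint. Summing over $\mathcal T$ shows that, with probability $1-o(1)$, no $f_j$ lies in $[-M,M]$. The index with the largest $q_j$ has $f_j\ge-\log|\mathcal T|\ge-M$. It must therefore have $f_j>M$. ∎

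**Lemma B.5 (Fast Embeddings).** *Let $\Phi\Phi^*=\frac Kd\mathrm{Id}$ and $S\ge\Lambda^{10}$. Let $Q$ be a real orthogonal matrix with entries $O(d^{-1/2})$, and let $\Pi$ be a diagonal matrix of random signs. Let $\Gamma$ consist of $m$ distinct, uniformly chosen rows of $\sqrt{d/m}\,Q\Pi$. Then Theorems A.1(a) and A.2 remain true.*

*Proof.* Those proofs use the embedding only through Lemma B.2 and the bounds on $\xi(\psi,z)$ in Lemma B.1. We verify these.

For fixed unit vectors $v,v'$, Hoeffding's inequality gives w.o.p. $\|Q\Pi v\|_\infty\le\Lambda^{2/3}/\sqrt d$, and likewise for $v'$. Applying it to the sampled rows then gives
$$|\langle\Gamma v,\Gamma v'\rangle-\langle v,v'\rangle|\le\Lambda^2/\sqrt m .$$
For unit vectors $\psi,\psi'$, put $g=\sqrt m(\Gamma^*\Gamma-\mathrm{Id})\psi$, and define $g'$ in the same way. Then $|\langle g,\phi_j\rangle|\le\Lambda^2$. Tightness and $\Gamma\Gamma^*=\frac dm\mathrm{Id}$ yield
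$$\frac1K\sum_j\langle g,\phi_j\rangle\langle g',\phi_j\rangle=\frac{\langle g,g'\rangle}d=\langle\psi,\psi'\rangle+o(1).$$
By Hoeffding's inequality, w.o.p. the average over $j\in\mathcal J$ has the same value up to $o(1)$.

Condition on such a support. The errors $\xi(\psi,z)$ are linear forms in independent signs and standard Gaussians, with covariances $(\langle\psi,\psi'\rangle+o(1))/(2\Lambda)$. Each sign has coefficient $o(1/\Lambda)$. Thus $\mathbb E\exp(2t\Lambda\,\xi(\psi,z))=K^{t^2+o(1)}$ for every fixed $t$, even if three signs are prescribed. The Gärtner–Ellis theorem gives the tails $K^{-u^2+o(1)}$ at all fixed levels $u>0$. The pair bound follows as before.

All but $\lesssim1$ atoms have $\mathcal N_l\cap\mathcal J=\emptyset$, and hence $\zeta_l=\xi_l+o(1)$. Split the non-exceptional ones into $S$ groups of size $K^{1-o(1)}$. In one group, let $X$ count the indices with $\xi_l\ge1-\varepsilon$. The tail bounds give $\mathbb EX\to\infty$ and $\mathbb EX^2\lesssim(\mathbb EX)^2$. By the Paley–Zygmund inequality, $\mathbb P(X\ge n)\gtrsim1$ for each fixed $n$.

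The average $G$ of the $n$ largest errors in the group is convex and $(n\Lambda)^{-1/2}$-Lipschitz. Talagrand's inequality [12] states that a convex $1$-Lipschitz function $G_0$ of independent signs satisfies $\Pr(G_0\le b)\Pr(G_0\ge b+t)\le e^{-t^2/16}$. It extends to additional Gaussian coordinates by the central limit theorem. Hence
$$\mathbb P(G\le1-2\varepsilon)\lesssim K^{-n\varepsilon^2/16}.$$
Since $n$ is arbitrary, w.o.p. each of the $S$ groups contains a score above $1-2\varepsilon-o(1)$. This gives the conclusion of Lemma B.2. ∎
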